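\documentclass[twocolumn,english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{Asymptotically Optimal Channel Allocation Equilibria under Rayleigh Fading: a Short Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the M Frequency-Selective Interference Game
(M-FSIG) of Bistritz and Leshem, in which each of $N$ users looks for
the least interference among his $M$ best channels out of $N$. We give
a short proof that its pure price of anarchy converges to one in
probability. The proof consists of elementary union bounds and Hall's
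theorem, and one expansion estimate serves both to produce equilibria
and to exclude bad ones. We assume independent Rayleigh direct gains,
weights and mean SNRs between positive constants, and
$(1+\varepsilon)\ln N\le M\le N^{\mu}$ for some $\varepsilon>0$ and
$\mu<1$. The interference gains are arbitrary. With high probability
there are then at least $M!$ pure Nash equilibria, and all pure
equilibria are within a factor $1+O(1/\ln\ln N)$ of the optimal
weighted sum-rate. For $M=N^{o(1)}$ we also prove convergence for
unbounded SNRs, provided that no small group of users dominates the
sum-rate. An example shows that this proviso cannot be dropped.
\end{abstract}

\section{Introduction}

When many links share a frequency-selective medium, each of them has
its own good channels, and a good allocation has to respect these
preferences while keeping the links apart. A central controller can
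compute such an allocation, but it must first collect the channel
gains. An alternative is to give each user a utility that he can
measure, and to design it so that even the worst equilibrium of the
resulting game performs well.

In \cite{BL16}, Bistritz and Leshem proposed such a design, the M-FSIG.
Their main result \cite[Corollary 15]{BL16} states that under Rayleigh
fading, with $M=(1+\varepsilon)\ln N$, every pure Nash equilibrium has
asymptotically optimal weighted sum-rate. They obtain the existence of
equilibria from a theorem of Frieze and Melsted \cite{FM12} on matchings
in random bipartite graphs with degree constraints. The bound on the
number of users who share a channel is sketched there, and the analysis
of the order statistics is deferred. In \cite{BL17} the same authors
give the full analysis in a broader model, with $m$-dependent gains and
a wide class of fading distributions, taking
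$M=(m+1)(e+\varepsilon)\ln N$. In \cite{BL17b} they study the matching
problem when each user needs several of his $M$ best channels.

Here we give a short proof for the model of \cite{BL16}, with the
original constant $1+\varepsilon$. The point is that a missing perfect
matching and a bad equilibrium are mostly the same obstruction: many
users whose $M$ best channels all lie in a set that leaves out a
noticeable fraction of the spectrum. One union bound excludes this. A
second handles the sets that leave out only a few channels. As for the
fading, it is enough to locate the best gains up to a constant factor,
since this costs a bounded number of bits. No theorem on random graphs,
Chernoff bound or limit law for order statistics is needed. The only
outside result we use is Hall's theorem, in the counting form that is
also used in \cite{BL16}.

The ingredients have a history. The observation that sharing users
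force empty channels, which these users must all dislike, is from the
sketch of \cite[Theorem 14]{BL16}. Verifying Hall's condition by a union
bound goes back to Erd\H{o}s and R\'enyi \cite{ER64}, and proving
expansion in this way goes back to Pinsker \cite{Pinsker73}; see
\cite{EAV12} for a similar count in interference networks. Our
contribution is the short route from these ideas to the theorem. We do
not treat the correlated channels of \cite{BL17}.

The statement in \cite{BL16} lists no condition on the transmission
powers. Some condition is necessary, as Example \ref{ex} shows. We first
assume that the mean SNRs lie between two positive constants. We then
replace this, for $M=N^{o(1)}$ and so for the value of $M$ in
\cite[Corollary 15]{BL16}, by the requirement that no small group of
users dominates the sum-rate.

Section II describes the network and the game. Section III contains the
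two counting estimates. In Section IV we deduce the main theorem,
Theorem \ref{main}. Section V deals with general powers, and Section VI
concludes.

\section{Problem Formulation}

There are $N$ users (transmitter-receiver pairs) and $N$ channels. The
gain from transmitter $m$ to receiver $n$ in channel $k$ is $h_{m,n,k}$,
and $h_{n,k}=h_{n,n,k}$ is a direct gain. The direct gains are
independent, and $|h_{n,1}|,\dots,|h_{n,N}|$ have a common Rayleigh
distribution that may depend on $n$. Nothing is assumed about the gains
$h_{m,n,k}$ with $m\ne n$. User $n$ transmits with power $P_n>0$, and
the noise variance is $N_0>0$. We write
\[
\frac{P_n|h_{n,k}|^2}{N_0}=\gamma_nX_{n,k},
\]
where $\gamma_n$ is the mean SNR of user $n$ and the $X_{n,k}$ are
i.i.d.\ exponential variables with mean one.

In an allocation $\mathbf a=(a_1,\dots,a_N)$ user $n$ occupies channel
$a_n$. The interference he measures in channel $k$ is
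\[
I_{n,k}=\sum_{m\ne n:\,a_m=k}P_m|h_{m,n,k}|^2 .
\]
The performance of $\mathbf a$ is the weighted sum-rate
\[
W(\mathbf a)=\sum_{n=1}^Nw_n\log_2\left(1+\frac{P_n|h_{n,a_n}|^2}{N_0+I_{n,a_n}}\right),
\]
where $0<w_{\min}\le w_n\le w_{\max}$ and the two bounds do not depend
on $N$. Denote the interference-free rate of user $n$ in channel $k$ by
$R_{n,k}=\log_2(1+\gamma_nX_{n,k})$, and let
\[
R_n^*=\max_kR_{n,k},\qquad W^*=\sum_{n=1}^Nw_nR_n^* .
\]
Every allocation satisfies $W(\mathbf a)\le W^*$.

For an integer $1\le M\le N$, the \emph{list} $\mathcal M_n$ of user $n$
is the set of the $M$ channels with the largest $|h_{n,k}|$. Almost
surely there are no ties and no zero direct gains, and we assume this
throughout. By symmetry, the lists are independent and uniformly
distributed $M$-subsets of the channels.

\begin{defn}[\cite{BL16}]
In the \textbf{M-FSIG} each user chooses one channel. The utility of
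user $n$ is
\[
u_n(\mathbf a)=\log_2\left(1+\frac{P_n\min_{k\in\mathcal M_n}|h_{n,k}|^2}{N_0+I_{n,a_n}}\right)
\]
if $a_n\in\mathcal M_n$, and zero otherwise.
\end{defn}

\begin{defn}
An allocation is a pure Nash equilibrium (PNE) if no user can increase
his utility by changing only his own channel. If a PNE exists, the pure
price of anarchy (PPoA) is $\max_{\mathbf a}W(\mathbf a)$ divided by the
smallest value of $W$ at a PNE.
\end{defn}

The utility is positive on the list, and it is strictly decreasing in
the interference there. Hence $\mathbf a$ is a PNE if and only if
\begin{equation}
a_n\in\arg\min_{k\in\mathcal M_n}I_{n,k}\quad\text{for every }n.
\label{pne}
\end{equation}
This is all that we need to know about the game. An event holds with
high probability (w.h.p.) if its probability tends to one as
$N\to\infty$.

\section{Expansion of the Random Lists}

In this section only the distribution of the lists matters. From now on
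we set
\[
\delta=M^{-1/3}.
\]
The first lemma says that, unless a set of channels is almost the whole
spectrum, few users are confined to it.

\begin{lem}
\label{confined}
If $M\to\infty$, then w.h.p.\ every set $C$ of channels with
$1\le|C|\le(1-\delta)N$ contains the lists of fewer than $\delta|C|$
users.
\end{lem}
\begin{IEEEproof}
Fix $s=|C|$, and put $x=s/N\le e^{-\delta}$ and
$r=\lceil\delta s\rceil\le s$. A given list lies in $C$ with probability
$\binom sM/\binom NM\le x^M$. Both $\binom Ns$ and $\binom Nr$ are at
most $\sum_{i\le s}\binom Ni\le(e/x)^s$. So the probability that some
$s$ channels contain the lists of some $r$ users is at most
\[
(e/x)^{2s}x^{\delta Ms}=\left(e^2x^{\delta M-2}\right)^s\le\rho^s,
\qquad\rho=e^{4-M^{1/3}},
\]
where we used $\delta M\ge2$, which holds for $M\ge3$. Since
$\rho\to0$, we have $\sum_{s\ge1}\rho^s\to0$.
\end{IEEEproof}

The remaining sets are handled through their complements. This is the
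only step that requires $M$ to be logarithmic.

\begin{lem}
\label{wanted}
If $M\ge(1+\varepsilon)\ln N$ for a fixed $\varepsilon>0$, then w.h.p.\
every set $B$ of channels with $1\le|B|\le\delta N$ meets the lists of
more than $|B|$ users.
\end{lem}
\begin{IEEEproof}
Let $b=|B|$. A given list meets $B$ with probability at most $Mb/N$, and
misses it with probability at most $(1-b/N)^M\le e^{-Mb/N}$. For
$0\le j\le b$, the probability that exactly $j$ lists meet $B$ is
therefore at most
\[
\frac{N^j}{j!}\left(\frac{Mb}N\right)^je^{-Mb(N-j)/N}
\le\frac{b^j}{j!}\,M^be^{-(1-\delta)Mb}.
\]
Summing over $j$ and over the at most $N^b$ sets of size $b$ gives at
most $\sigma^b$, where $\sigma=eMNe^{-(1-\delta)M}$. Since
$N\le e^{M/(1+\varepsilon)}$ and $\delta\to0$, we have $\sigma\to0$.
Hence $\sum_{b\ge1}\sigma^b\to0$.
\end{IEEEproof}

\section{Equilibria of the M-FSIG}

\subsection{Existence of Permutation Equilibria}

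We use the following classical result.

\begin{thm}[P. Hall \cite{PHall35}, M. Hall Jr.\ \cite{MHall48}]
\label{hall}
Let $A_1,\dots,A_t$ be finite sets such that, for every $j$, the union
of any $j$ of them has at least $j$ elements. Then one can choose
distinct elements $a_i\in A_i$, $i=1,\dots,t$. If in addition
$|A_i|\ge M$ for all $i$, where $M\le t$, then there are at least $M!$
such choices.
\end{thm}

\begin{cor}
\label{exist}
If $M\ge(1+\varepsilon)\ln N$ for a fixed $\varepsilon>0$, then w.h.p.\
the M-FSIG has at least $M!$ PNE that are permutations.
\end{cor}
\begin{IEEEproof}
Assume the conclusions of Lemmas \ref{confined} and \ref{wanted}. Let
$A$ be a nonempty set of users and let $C$ be the union of their lists.
We claim that $|A|\le|C|$. This is trivial if $|C|=N$, and it follows
from Lemma \ref{confined} if $|C|\le(1-\delta)N$. Otherwise, by Lemma
\ref{wanted}, the complement of $C$ meets the lists of more than $N-|C|$
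users. None of them is in $A$, so $|A|<|C|$.

By Theorem \ref{hall}, at least $M!$ permutations have
$a_n\in\mathcal M_n$ for all $n$. No user suffers interference in such a
permutation, so it satisfies \eqref{pne}.
\end{IEEEproof}

\subsection{Non-Existence of Crowded Equilibria}

Let $S(\mathbf a)=\{n:I_{n,a_n}>0\}$ be the set of users who suffer
interference. When all the interference gains are nonzero, these are
exactly the sharing users of \cite{BL16}. Lemma \ref{confined} also
bounds their number.

\begin{cor}
\label{share}
If $M\to\infty$, then w.h.p.\ every PNE $\mathbf a$ of the M-FSIG has
$|S(\mathbf a)|<2\delta N$.
\end{cor}
\begin{IEEEproof}
Let $S=S(\mathbf a)$ and let $C$ be the set of occupied channels. An
empty channel has no interference, so by \eqref{pne} the list of every
user in $S$ lies in $C$. Every user in $S$ shares his channel, so
$|C|\le N-|S|/2$. If $|S|\ge2\delta N$, then $|C|\le(1-\delta)N$, and
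Lemma \ref{confined} gives $|S|<\delta N$, a contradiction.
\end{IEEEproof}

\subsection{Asymptotic Optimality of All Equilibria}

It remains to see that every channel on a list is nearly as good as the
best one. A crude estimate is sufficient.

\begin{lem}
\label{gains}
Let $M\le N^\mu$, where $0<\mu<1$ is fixed, and fix $0<\theta<1-\mu$.
Then w.h.p.
\[
\theta\ln N\le X_{n,k}\le3\ln N\quad\text{for all }n\text{ and }k\in\mathcal M_n.
\]
\end{lem}
\begin{IEEEproof}
The upper bound fails with probability at most $N^2\cdot N^{-3}$. If the
lower bound fails, then some user has $X_{n,k}<\theta\ln N$ on all the
channels outside some set of $M$ channels. This has probability at most
\[
N^{M+1}\left(1-N^{-\theta}\right)^{N-M}\le e^{(M+1)\ln N-(N-M)N^{-\theta}},
\]
which tends to zero because $\mu<1-\theta$.
\end{IEEEproof}

Combining this lemma with the two corollaries gives the main theorem.

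\begin{thm}
\label{main}
Assume independent Rayleigh direct gains and bounded weights, as in
Section II, and arbitrary interference gains. Assume that
$\gamma_{\min}\le\gamma_n\le\gamma_{\max}$ for all $n$ and that
$(1+\varepsilon)\ln N\le M\le N^\mu$, where $\gamma_{\min}$,
$\gamma_{\max}$, $\varepsilon$ and $\mu<1$ are positive constants. Then
w.h.p.\ the M-FSIG has at least $M!$ permutation PNE, and every PNE
$\mathbf a$ satisfies
\begin{align}
\min_n\frac{R_{n,a_n}}{R_n^*}&\ge1-O\left(\frac1{\ln\ln N}\right),\label{minrate}\\
\frac{W(\mathbf a)}{W^*}&\ge1-O\left(\frac1{\ln\ln N}\right).\label{sumrate}
\end{align}
The implied constants depend only on $\mu$ and on the bounds for the
weights and the SNRs. In particular, the PPoA converges to one in
probability.
\end{thm}
\begin{IEEEproof}
W.h.p.\ the conclusions of Corollaries \ref{exist} and \ref{share} and
of Lemma \ref{gains}, with $\theta=(1-\mu)/2$, all hold. The first of
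them provides the $M!$ equilibria. Let $\mathbf a$ be any PNE. Since
$a_n\in\mathcal M_n$, Lemma \ref{gains} gives, uniformly in $n$,
\[
R_n^*=\Theta(\ln\ln N),\qquad R_n^*-R_{n,a_n}\le\log_2(3/\theta).
\]
This proves \eqref{minrate}. A user outside $S(\mathbf a)$ achieves the
rate $R_{n,a_n}$, and a user in $S(\mathbf a)$ loses at most $R_n^*$.
Hence
\[
W^*-W(\mathbf a)\le w_{\max}N\left(\log_2\frac3\theta+2\delta\max_nR_n^*\right).
\]
The right-hand side is $O(N)$, because $\delta\le(\ln N)^{-1/3}$.
Dividing by $W^*=\Theta(N\ln\ln N)$ gives \eqref{sumrate}. Finally,
$1\le\mathrm{PPoA}\le W^*/W(\mathbf a)$ for the worst PNE $\mathbf a$.
\end{IEEEproof}

With $M=\lceil(1+\varepsilon)\ln N\rceil$, inequality \eqref{sumrate} is
the conclusion of \cite[Corollary 15]{BL16}, with a rate of convergence.
Inequality \eqref{minrate} is the per-user guarantee of
\cite[Theorem 13]{BL16}; in a permutation PNE it concerns the rates that
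are actually achieved. That theorem is printed with $M\to\infty$ as its
only lower bound on $M$. We claim the existence of $M!$ equilibria only
for $M\ge(1+\varepsilon)\ln N$, the range in which it is derived in
\cite[Corollary 12]{BL16}.

\section{General Transmission Powers}

Theorem \ref{main} is now proved. In this section we let the mean SNRs
be arbitrary positive numbers, which may depend on $N$. The natural
scale for the rate of user $n$ is then $\ell_n=\log_2(1+\gamma_n\ln N)$,
and we only ask that a small group of users carry a small part of the
total:
\begin{equation}
\max_{|S|\le2\delta N}\ \sum_{n\in S}\ell_n=o\left(\sum_{n=1}^N\ell_n\right).
\label{spread}
\end{equation}
For instance, this holds whenever $M\to\infty$ and
$\max_n\gamma_n/\min_n\gamma_n$ is bounded, however small or large the
SNRs are.

\begin{prop}
\label{general}
In the model of Section II, assume \eqref{spread} and
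$(1+\varepsilon)\ln N\le M\le N^{o(1)}$ for a fixed $\varepsilon>0$.
Then w.h.p.\ there are at least $M!$ permutation PNE, and the minimum of
$W(\mathbf a)/W^*$ over all PNE converges to one in probability. So does
the PPoA.
\end{prop}
\begin{IEEEproof}
Corollaries \ref{exist} and \ref{share} do not involve the SNRs. Let
$\Lambda=\sum_nw_n\ell_n$ and fix $0<\theta<1$. Lemma \ref{gains}
applies with any $0<\mu<1-\theta$. By concavity of the logarithm, it
gives $R_{n,k}\ge\theta\ell_n$ for all $k\in\mathcal M_n$. Together with
Corollary \ref{share}, \eqref{spread} and the bounds on the weights,
this shows that w.h.p.\ every PNE has
$W(\mathbf a)\ge(\theta-o(1))\Lambda$.

Next let $Y_n=\sum_k\max(X_{n,k}-\ln N,0)$, so that
$\max_kX_{n,k}\le\ln N+Y_n$ and $\mathbb EY_n=Ne^{-\ln N}=1$. Concavity
gives $R_n^*\le\ell_n(1+Y_n/\ln N)$. Thus $W^*\le\Lambda+Z$, where
$Z\ge0$ has mean $\Lambda/\ln N$. By Markov's inequality,
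$W^*\le(1+o(1))\Lambda$ w.h.p. Since $\theta<1$ was arbitrary, the claim
follows.
\end{IEEEproof}

With no condition at all, the conclusion can fail.

\begin{example}
\label{ex}
Take $M=\lceil(1+\varepsilon)\ln N\rceil$, unit weights,
$\gamma_1=2^{N^2}$, and $\gamma_n=1$ for $n>1$. Let the interference
gains be deterministic, with $P_m|h_{m,1,k}|^2=N_0\gamma_1$ for all
$m>1$ and all $k$, and with all other interference gains zero. These
gains are independent and identically distributed across the channels,
as \cite{BL16} requires.

For large $N$ we have $M\le\delta N$. By Lemma \ref{wanted}, w.h.p.\
every $B\subseteq\mathcal M_1$ meets the lists of at least $|B|$ users
other than user 1. By Theorem \ref{hall} we can fill all the channels of
$\mathcal M_1$ with distinct such users, each on his own list. Place the
remaining users $n>1$ anywhere on their lists, and then place user 1 on
a channel of $\mathcal M_1$ with the least interference. By \eqref{pne}
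this is a PNE. By Lemma \ref{gains}, w.h.p.\ every rate in it is at most
$\log_2(1+3\ln N)$, so its sum-rate is $O(N\ln\ln N)$. On the other
hand, user 1 alone on his best channel achieves a rate of at least $N^2$
w.h.p. Hence the PPoA tends to infinity in probability.
\end{example}

\section{Conclusion}

In this paper we derived the asymptotic optimality of the M-FSIG, for
independent Rayleigh fading, bounded weights and mean SNRs, and
$(1+\varepsilon)\ln N\le M\le N^\mu$, from Hall's theorem and three
short lemmas. The main one says that few users have all their best
channels in a set that omits a $\delta$ fraction of the spectrum. Applied to
a union of lists, it gives most of Hall's condition. Applied to the
occupied channels, it shows that almost all users are free of
interference in every equilibrium. The interference gains enter only
through the fact that a user alone in a channel suffers no interference,
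which explains why the result holds in every interference regime.

\end{document}
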